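# Sample-Optimal Identifiability of Two-Layer ReLU Neural Networks via LASSO Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model, the LASSO recovers $s$ nonzero coefficients among $p$ from about $s\log p$ samples. We prove that the same number suffices for a two-layer ReLU network with $s$ nonzero input weights, Gaussian inputs, and any number $r$ of incoherent neurons. The previous guarantee for this estimator, due to Li, Wang, and Ding, needs order $s^3r^{13}\log^4p$ samples and noise of order $1/r$. Ours tolerates constant noise and assumes less incoherence. Recovery is up to permutations and sign flips of the neurons. Flips can be unidentifiable, but we exclude them under a margin condition when the noise is of order $1/\sqrt r$. Both the sample size and this threshold are optimal in order. For independent noise, the penalized estimator attains the minimax rate when the sample size is polynomial in $p$. The proofs rest on bounded test functions that turn the $L^1$ distance between networks into a distance between parameters, with no loss in width or dimension.

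## I. Introduction

Suppose that $y_i=f^\star(x_i)+\xi_i$ is observed at $n$ inputs in $\mathbb R^p$, where $p$ may be far larger than $n$. If $f^\star$ is linear with $s$ nonzero coefficients and the inputs are Gaussian, the LASSO [1] recovers it stably once $n$ is of order $s\log p$. The standard proofs verify a restricted isometry or compatibility condition [2], [3].

Penalties of LASSO type are also used to select the inputs of neural networks, and several consistency results are known [4], [5]. Sharp sample sizes are harder to obtain, because neurons can be permuted, can split, and can cancel one another.

Parameter recovery for two-layer networks is often based on decomposing Hermite coefficient tensors [6], [7]. Awasthi, Tang, and Vijayaraghavan [8] treated ReLU units with biases, using polynomially many samples in $p$. They also showed that the sign of a neuron need not be identifiable. Xu, Bastani, and Bastani [9] identified positive, unit-norm, bias-free neurons from an $L^1$ error, with polynomial losses in width and dimension. For sparse weights, Fridovich-Keil and Pilanci [10] proved that iterative hard thresholding recovers certain bias-free networks from noiseless data. Their guarantee is algorithmic, but its restricted eigenvalue bound is positive only when $n>s^4$.

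We study the class
$$\mathcal F_r=\Big\{x\mapsto\sum_{j=1}^r a_j(w_j^\top x+b_j)_+:\ a_j\in\{\pm1\},\ w_j\in\mathbb R^p,\ b_j\in\mathbb R\Big\}.$$
The closest work is that of Li, Wang, and Ding [11], who minimize the $\ell_1$ norm of the input weights over $\mathcal F_r$ under a constraint on the training error. Their Theorem 2 asserts a parameter error $O(\sigma)$ at noise level $\sigma$, provided that
$$n\gtrsim s^3r^{13}\log^4(p/\delta)\qquad\text{and}\qquad\sigma\lesssim1/r.$$
To our knowledge this is the best previous guarantee for that estimator. They leave rapidly growing $r$ as an open problem.

Two questions arise. Does a network need more samples than a linear model of the same sparsity? How much noise can be tolerated as the width grows?

We show that $n\gtrsim s\log(p/\delta)$ suffices for the same estimator, with no further dependence on $r$. Constant noise is tolerated for recovery up to sign flips, which is all that variable selection needs. Noise of order $1/\sqrt r$ is tolerated for recovery of the signs, under a margin condition. We prove matching lower bounds.

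Section II states the results, Section III shows that they are sharp, and Section IV discusses limitations. The main proofs are in the appendices.

## II. Main result

### A. Notation

We write $z_+=\max\{z,0\}$, $\tilde x=(x,1)$, $\theta_j=(w_j,b_j)$, and $W=[w_1,\dots,w_r]$. The norm $\|W\|_1$ is entrywise. An unmarked norm of a vector or tensor is Euclidean. For a tensor $D$ of order $m$, put $D(u)=\langle D,u^{\otimes m}\rangle$. The vector $w_S$ is the restriction of $w$ to the coordinates in $S$.

A neuron with $w_j\ne0$ equals $\alpha_j(u_j^\top x+t_j)_+$, where
$$\alpha_j=a_j\|w_j\|,\qquad u_j=w_j/\|w_j\|,\qquad t_j=b_j/\|w_j\|.$$
Stars mark true parameters. Throughout, $p\ge2$ and $0<\delta<1$. The positive constants $C,c,c_1,c_2,\dots$ depend only on $B$ and $k$ in Assumption 1. Further dependence is shown as in $C_K$.

### B. Formulation

We use the model of [11]. Let $f^\star\in\mathcal F_r$ have a weight matrix $W^\star$ with $s$ nonzero entries. The data are
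$$y_i=f^\star(x_i)+\xi_i,\qquad x_1,\dots,x_n\ \text{i.i.d. }\mathcal N(0,I_p).\tag{1}$$
The errors may depend on the inputs, subject to
$$\frac1n\sum_{i=1}^n\xi_i^2\le\sigma^2.\tag{2}$$
The estimator $\hat f$, with parameters $(\widehat W,\hat a,\hat b)$, solves
$$\min_{f\in\mathcal F_r}\|W\|_1\quad\text{subject to}\quad\frac1n\sum_{i=1}^n(y_i-f(x_i))^2\le\sigma^2.\tag{3}$$

A *flip* replaces $\theta_j$ by $-\theta_j$. Since $(-z)_+=z_+-z$, it changes the network by an affine function. We therefore define
$$\operatorname{dist}(f,f^\star)=\min_{\pi,\ \varsigma\in\{\pm1\}^r}\Big(\sum_j|a_{\pi(j)}-a_j^\star|^2+\|\theta_{\pi(j)}-\varsigma_j\theta_j^\star\|^2\Big)^{1/2},$$
where $\pi$ ranges over permutations. We also define the *flip margin*
$$\gamma=\min_{\emptyset\ne J\subseteq[r]}\Big\|\sum_{j\in J}a_j^\star\theta_j^\star\Big\|.$$

### C. Main result

**Assumption 1.** For some $B\ge1$ and some integer $k\ge1$, every $j\in[r]$ satisfies
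$$1\le\|w_j^\star\|\le B,\qquad|b_j^\star|\le B,\qquad\sum_{i\ne j}|\langle u_i^\star,u_j^\star\rangle|^k\le\frac12.\tag{4}$$

**Remark 1 (Discussion of Assumption 1).** The first two conditions are those of [11]. That paper also requires $|\langle u_i^\star,u_j^\star\rangle|\le r^{-\omega}$ for $i\ne j$ and a constant $\omega>0$. This implies our third condition with $k=\lceil2/\omega\rceil$. Our condition further allows each neuron to have constant correlation with a bounded number of others, as happens with overlapping receptive fields.

**Theorem 1.** *Suppose that Assumption 1 holds and*
$$n\ge c_2\,s\log(p/\delta).\tag{5}$$
*With probability at least $1-\delta$ over the inputs, the following holds for all $\sigma\le c_3$ and all errors obeying (2). Every feasible point of (3) with $\|\widehat W\|_1\le\|W^\star\|_1$, and hence every solution, satisfies*
$$\hat a=\Pi a^\star,\qquad\|\widehat W-W^\star\Sigma\Pi^\top\|_{\rm F}+\|\hat b-\Pi\Sigma b^\star\|\le c_1\sigma\tag{6}$$
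*for a permutation matrix $\Pi$ and a diagonal sign matrix $\Sigma$. If also $\sigma<c_3\gamma/\sqrt r$, one can take $\Sigma=I$.*

**Remark 2 (Comparison with [11]).** If the condition of [11] holds with $\omega\ge1$, Gershgorin's theorem gives
$$\Big\|\sum_{j\in J}a_j^\star w_j^\star\Big\|^2\ge|J|\Big(1-\frac{|J|-1}r\Big)\ge1.$$
Thus $\gamma\ge1$, and the full conclusion of [11] holds under (5) and $\sigma<c_3/\sqrt r$. If $\omega<1$, then $\gamma$ can vanish. In that case the statement in [11] must itself be corrected to allow flips; see Section III-B.

Right multiplication by $\Sigma\Pi^\top$ preserves row norms. So variable selection needs no condition on $\gamma$.

**Corollary 1 (Variable selection).** *In the setting of Theorem 1, suppose every nonzero row of $W^\star$ has norm above $2c_1\sigma$. Then, with probability at least $1-\delta$, the rows of $\widehat W$ with norm above $c_1\sigma$ are exactly those indexed by the relevant variables.*

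### D. Elaboration on the main result

For $f\in\mathcal F_r$ and $x\sim\mathcal N(0,I_p)$, write
$$g=f-f^\star,\qquad\mathcal E=\mathbb E|g(x)|.$$
Theorem 1 comes from a restricted isometry in $L^1$.

**Theorem 2.** *Under Assumption 1, every $f\in\mathcal F_r$ satisfies*
$$\mathcal E\ge c\min\{1,\operatorname{dist}(f,f^\star)\}.$$
*If (5) holds, then with probability at least $1-\delta$, every $f\in\mathcal F_r$ with $\|W\|_1\le\|W^\star\|_1+\sqrt s\,\mathcal E$ satisfies*
$$\frac12\mathcal E\le\frac1n\sum_{i=1}^n|g(x_i)|\le\frac32\mathcal E.\tag{7}$$

**Remark 3 (Proof outline and sources of ideas).** For each tensor $D$ we construct a bounded function whose correlation with a neuron of direction $u$ has the exact factor $D(u)$. Choosing $D$ to vanish on the fitted directions shows that only $O(\mathcal E^2)$ true neurons are split among several fitted ones. Choosing $D$ from the signs of $W^\star$ then bounds the $\ell_1$ error by $C\sqrt s\,\mathcal E$. The contraction principle transfers this to the sample.

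Several ingredients come from earlier work:

- High tensor powers, projection away from fitted directions, and the freezing of activation patterns at small scales appear in [11].
- Consecutive Hermite orders are used to handle biases in [8].
- Annihilating ridge functions by differential operators is classical [12], as is localizing Gaussian integration by parts [13].
- The sign tensor acts as a dual certificate, as in super-resolution [14].

The new steps are the dimension-free localized inequality (Lemma 5), the count of split neurons, and the global compatibility bound (Lemma 1).

### E. Variable selection with random noise

The bound (6) does not improve with $n$, because the errors may be adversarial. For independent errors, consider
$$\min_{f\in\mathcal F_r}\ \frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|W\|_1.\tag{8}$$

**Theorem 3.** *Suppose that Assumption 1 and (5) hold. Let the $\xi_i$ be independent, symmetric, and independent of the inputs. Let $\sigma>0$ and*
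$$c_4\sigma\sqrt{\log(np/\delta)/n}\le\lambda\le c_3/\sqrt s.$$
*With probability at least $1-2\delta-\mathbb P(\text{(2) fails})$, every solution of (8) satisfies (6) with $\lambda\sqrt s$ in place of $\sigma$. If also $\lambda\sqrt s<c_3\gamma/\sqrt r$, one can take $\Sigma=I$.*

The smallest permitted $\lambda$ gives error $C\sigma\sqrt{s\log(np/\delta)/n}$. Thresholding as in Corollary 1 is then consistent at any fixed noise level.

## III. Examples and lower bounds

### A. Sample size

**Proposition 1.** *Let $p$ be large, $2r\le s\le\sqrt p$, and let the errors be i.i.d. $\mathcal N(0,\sigma^2/4)$, independent of the inputs. For every estimator there is an $f^\star$ with $B=2$, $k=1$, and $\gamma\ge1$ such that, with probability at least $1/2$,*
$$\operatorname{dist}(\hat f,f^\star)\ge c\min\{1,\sigma\sqrt{s\log p/n}\}.$$

*Proof.* Put $s'=s-r$. By [15, Lemma 10.12], there are $M\ge((p-r)/(4s'))^{s'/2}$ subsets $S\subset\{r+1,\dots,p\}$ of size $s'$ whose pairwise intersections have size below $s'/2$. For large $p$, we have $\log M\ge cs\log p\ge4\log2$.

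For each $S$, take $a_j=1$, $b_j=0$, $w_1=e_1+\eta\mathbf 1_S/\sqrt{s'}$, and $w_j=e_j$ for $j\ge2$. Here $\eta^2=\min\{1,\sigma^2\log M/(16n)\}$. These networks are at pairwise distance at least $\eta$. Their data distributions have pairwise Kullback–Leibler divergence at most $4n\eta^2/\sigma^2\le(\log M)/4$. Fano's inequality gives error at least $\eta/2$ with probability at least $1/2$. ∎

These errors obey (2) with probability at least $3/4$. Hence, in this range of $s$, any estimator with the guarantee of Theorem 1 for $\delta<1/4$ and small $\sigma>0$ needs $n\gtrsim s\log p$. The rate in Theorem 3 is likewise optimal when $\delta$ is fixed and $n\le p^{O(1)}$.

### B. Flips can be unidentifiable

This is an instance of the ambiguity observed in [8]. Let $r\ge3$, $a_j^\star=1$, and $b_j^\star=0$. Let the $w_j^\star$ be the unit vertices of a centered regular simplex. They sum to zero, so $W^\star$ and $-W^\star$ define the same function. Neither matrix is a column permutation of the other.

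The pairwise inner products are $-1/(r-1)$. For any $\omega<1$ and large $r$, both matrices therefore satisfy the assumption of [11]. That assumption alone cannot give recovery up to permutation, even without noise.

### C. Noise threshold for the signs

For $r\ge9$ and $\eta=2/(r-1)$, write $x^{(j)}$ for the coordinates of $x$ and set
$$f=\sum_{j=1}^r(x^{(j)})_+,\qquad f'=(-x^{(1)})_++\sum_{j=2}^r(x^{(j)}+\eta x^{(1)})_+.$$
Both satisfy Assumption 1 with $B=k=2$, and both have $\gamma=1$. Moreover,
$$f'-f=\sum_{j\ge2}\big[(x^{(j)}+\eta x^{(1)})_+-(x^{(j)})_+-\eta x^{(1)}/2\big].$$
Given $x^{(1)}$, the summands are independent and bounded by $\eta|x^{(1)}|/2$. Their means lie in $[0,\eta^2|x^{(1)}|^2]$. Thus $\mathbb E(f'-f)^2\le C/r$.

By Markov's inequality, with probability at least $0.9$, noiseless data from $f'$ are admissible data from $f$ at a noise level $C/\sqrt r$. The two weight matrices are at least $\sqrt2$ apart under every permutation. So the order $1/\sqrt r$ in Theorem 1 cannot be improved by any estimator at any sample size.

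## IV. Concluding remarks

For incoherent two-layer ReLU networks, the LASSO needs the same order of samples as in sparse linear regression. Three limitations remain. The constants grow quickly with $B$ and $k$. As in [11], the inputs are Gaussian and the fitted width equals the true width. Finally, the results concern solutions of nonconvex programs and do not provide an efficient algorithm.

## Appendix A. Analysis: proof of Theorems 1–3

Put $\theta_0^\star=(0,1)\in\mathbb R^{p}\times\mathbb R$. Let $\mathcal A$ be the set of *atoms*
$$x\mapsto\langle h\theta_j^\star+\Delta,\tilde x\rangle_+-\langle h\theta_j^\star,\tilde x\rangle_+,\qquad0\le j\le r,\quad h\in\mathbb R,\quad\|\Delta\|_1\le1.$$
Let $\|g\|_{\mathcal A}$ be the infimum of $\sum_i|\beta_i|$ over finite representations $g=\sum_i\beta_ig_i$ with $g_i\in\mathcal A$. For $f\in\mathcal F_r$, define
$$H=\sqrt s\,\mathcal E+(\|W\|_1-\|W^\star\|_1)_+.$$

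**Lemma 1 (Lower bound).** *Every $f\in\mathcal F_r$ satisfies:*

*(a) $\min\{1,\operatorname{dist}(f,f^\star)\}\le C\mathcal E$;*

*(b) $\min_{\Pi,\Sigma}\|W-W^\star\Sigma\Pi^\top\|_1\le CH$;*

*(c) $\|g\|_{\mathcal A}\le CH$.*

**Lemma 2 (Upper bound).** *Let $\Lambda=C\sqrt{\log(np/\delta)/n}$.*

*(a) With probability at least $1-\delta$, all $g$ in the span of $\mathcal A$ satisfy*
$$\Big|\frac1n\sum_i|g(x_i)|-\mathbb E|g(x)|\Big|\le\Lambda\|g\|_{\mathcal A}.$$

*(b) For errors as in Theorem 3, with probability at least $1-\delta-\mathbb P(\text{(2) fails})$, all such $g$ satisfy*
$$\Big|\frac1n\sum_i\xi_ig(x_i)\Big|\le\sigma\Lambda\|g\|_{\mathcal A}.$$

*Proof of Theorem 2.* The first claim is Lemma 1(a). For the second, $H\le2\sqrt s\,\mathcal E$. By Lemmas 1(c) and 2(a), the empirical mean differs from $\mathcal E$ by at most $C\sqrt{s\log(np/\delta)/n}\,\mathcal E$. Lemma 3 gives $s\le pr\le p^{k+1}$, so
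$$\frac sn\log\frac{np}\delta\le(k+2)\frac sn\log\frac p\delta+\frac sn\log\frac ns.$$
The right side is as small as required when $c_2$ is large. ∎

*Proof of Theorem 1.* For $f=\hat f$, feasibility and (2) give $n^{-1}\sum_i|g(x_i)|\le2\sigma$. Theorem 2 yields $\mathcal E\le4\sigma$. For small $c_3$ it also yields $\operatorname{dist}(f,f^\star)\le C\mathcal E<1$, which proves (6).

Relabel so that the optimal permutation is the identity, and let $J=\{j:\varsigma_j=-1\}$. Then
$$g=\sum_ja_j^\star\big[\langle\theta_j,\tilde x\rangle_+-\langle\varsigma_j\theta_j^\star,\tilde x\rangle_+\big]-\Big\langle\sum_{j\in J}a_j^\star\theta_j^\star,\tilde x\Big\rangle.$$
The first sum has $L^1$ norm at most $\sqrt r\operatorname{dist}(f,f^\star)$. Also,
$$\mathbb E|w^\top x+b|\ge\max\{|b|,\sqrt{2/\pi}\,\|w\|\}\ge\|(w,b)\|/2.$$
Thus $J\ne\emptyset$ forces $\gamma\le C\sqrt r\,\mathcal E$. This is impossible if $\sigma<c_3\gamma/\sqrt r$ and $c_3$ is small. ∎

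*Proof of Theorem 3.* Let $f$ solve (8), and put $\Gamma=\|W\|_1-\|W^\star\|_1$. Compare $f$ with $f^\star$ and use Lemmas 1(c) and 2(b). For large $c_4$,
$$\frac1n\sum_ig(x_i)^2+\lambda\Gamma\le\frac2n\sum_i\xi_ig(x_i)\le\frac\lambda2(\sqrt s\,\mathcal E+\Gamma_+).$$
Hence $\Gamma\le\sqrt s\,\mathcal E$, so (7) applies. Lemma 1(b) gives $|\Gamma|\le C\sqrt s\,\mathcal E$. Therefore $\mathcal E^2/4\le C\lambda\sqrt s\,\mathcal E$, that is, $\mathcal E\le C\lambda\sqrt s$. Conclude as in Theorem 1. ∎

## Appendix B. Proof of Lemma 1 (lower bound)

We use Lemmas 3–5 and their notation $\tau_j$, $\psi_m$, $\lambda_m$, $\Psi$ from Appendix D. Write
$$g=\sum_{l:\,w_l\ne0}\alpha_l(u_l^\top x+t_l)_+-\sum_j\alpha_j^\star(u_j^{\star\top}x+t_j^\star)_++\text{an affine function}.$$
In Subsections A–C we freely flip fitted neurons in this representation. The affine term absorbs the change, so $g$ and $\mathcal E$ stay fixed. The vector $e$ in Lemma 5 is arbitrary unless specified.

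### A. Matching the directions

Let $m$ be the least positive integer with $\eta_0:=2^{-(m-1)/k}\le m^{-4}/8$. Then $m\ge16$ and $m>k$. Put $\kappa=m^{-2}$. This value of $\kappa$ is kept throughout the appendix.

Call a unit vector $u$, or a neuron with direction $u$, *close to $j$* if $\min_\pm\|u\pm u_j^\star\|\le\kappa$. It is close to at most one index. Otherwise two true directions would satisfy $|\langle u_i^\star,u_j^\star\rangle|^k\ge1-2k\kappa^2>1/2$.

**Claim.** *There is a set $\mathcal B\subseteq[r]$ such that each $j\notin\mathcal B$ has at most one close fitted neuron. Let $\mathcal M$ consist of the $j\notin\mathcal B$ with exactly one. Relabel and flip so that this neuron has index $j$ and $d_j:=\|u_j-u_j^\star\|\le\kappa$. Then*
$$|\mathcal B|+\sum_{j\in\mathcal M}d_j^2\le C\mathcal E^2.\tag{9}$$
*If $\mathcal E\le c$, then $\mathcal M=[r]$.*

*Step 1: the tensor spans are close.* Put $v_j=u_j^{\star\otimes m}$. Let $P_\star$ be the orthogonal projection onto the span of the $v_j$. Let $P$ be the orthogonal projection onto the span of the fitted tensors $u_l^{\otimes m}$. Put $\varrho_j=\|P^\perp v_j\|$.

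By Lemma 4(a), we can partition $[r]=J_0\cup J_1$ so that $|\psi_{2m+i}(t_j^\star)|\ge\lambda_{2m}(B)$ on $J_i$. Fix $i$. Let $(z_j)$ be the basis dual to $(u_j^{\star\otimes(m+i)})$ in its span. Its Gram matrix has norm at most $2$. Define
$$D=\sum_{j\in J_i}\nu_j(P^\perp v_j)\otimes z_j,\qquad\nu_j=\operatorname{sign}\big(\alpha_j^\star\psi_{2m+i}(t_j^\star)\big).$$
Then $\|D\|^2\le2\sum_{J_i}\varrho_j^2$, and $D$ vanishes on every fitted direction. Also $D(u_j^\star)=\nu_j\varrho_j^2$ on $J_i$, and $D(u_j^\star)=0$ elsewhere.

Lemma 5 with $\epsilon=\lambda_{2m}(B)/2$ gives $\sum_{J_i}\varrho_j^2\le C\|D\|\mathcal E$. Hence $\sum_j\varrho_j^2\le C\mathcal E^2$. Since $P_\star\preceq2\sum_jv_jv_j^\top$,
$$(r-\operatorname{rank}P)+\|PP_\star^\perp\|_{\rm F}^2=r-\operatorname{tr}(PP_\star)=\|P^\perp P_\star\|_{\rm F}^2\le C\mathcal E^2.\tag{10}$$
Both terms on the left are nonnegative, because $f$ has $r$ neurons.

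*Step 2: few neurons are split.* Let $\mathcal B_1$ contain $j$ if there are distinct unit vectors $u,u'$ within distance $\kappa$ of $u_j^\star$ such that
$$\|P^\perp(u^{\otimes m}-u'^{\otimes m})\|\le\|u-u'\|.\tag{11}$$
For such a pair, put $e=(u-u')/\|u-u'\|$ and $y_j=\tau_j(e)$. Then
$$\|y_j\|^2=m+m(m-1)\langle e,u_j^\star\rangle^2\ge16.$$
By (11) and Lemma 3(b), $\|P^\perp y_j\|\le2$. Hence $\|Py_j\|\ge2$.

Since $e\perp u+u'$, we have $|\langle e,u_j^\star\rangle|\le\kappa$. Therefore
$$\|P_\star y_j\|^2\le2m^2\sum_i\langle e,u_i^\star\rangle^2\langle u_i^\star,u_j^\star\rangle^{2m-2}\le2m^2(\kappa^2+\eta_0^2)\le1.$$
It follows that $\|PP_\star^\perp y_j\|\ge1$. By Lemma 3(b), the matrix with columns $y_j$ has squared operator norm at most $3m^2/2$. Thus
$$|\mathcal B_1|\le\tfrac32m^2\|PP_\star^\perp\|_{\rm F}^2\le C\mathcal E^2.$$

Let $\mathcal B_2$ contain the indices having two close fitted neurons with parallel directions. Then $|\mathcal B_2|\le r-\operatorname{rank}P\le C\mathcal E^2$. Set $\mathcal B=\mathcal B_1\cup\mathcal B_2$.

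Two nonparallel fitted directions close to $j$ would, after flips, satisfy (11) with left side zero. So each $j\notin\mathcal B$ has at most one close neuron. For $j\in\mathcal M$, either $d_j=0$ or (11) fails for the pair $(u_j,u_j^\star)$. In both cases $d_j\le\varrho_j$. This proves (9).

*Step 3: small error forces a full matching.* If $\mathcal E$ is small, then $\mathcal B=\emptyset$ and $\operatorname{rank}P=r$. In particular, all $w_l\ne0$. By (10) and Lemma 3(a), every $l$ satisfies
$$1-C\mathcal E^2\le\|P_\star u_l^{\otimes m}\|^2\le\frac{\sum_j\langle u_l,u_j^\star\rangle^{2m}}{1-\eta_0}\le\frac{1+\eta_0}{1-\eta_0}\max_j\langle u_l,u_j^\star\rangle^2.$$
Hence $\min_{j,\pm}\|u_l\pm u_j^\star\|^2\le4\eta_0+C\mathcal E^2\le\kappa^2$. Each of the $r$ fitted neurons is close to some index, and no index has two. So $\mathcal M=[r]$, and the claim is proved.

From now on, $m$ denotes a variable tensor order. For $j\in\mathcal M$, define
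$$\mu_j=\min\{1,|\alpha_j-\alpha_j^\star|+|t_j-t_j^\star|\},\qquad\beta_j^{(m)}=\alpha_j\psi_m(t_j)-\alpha_j^\star\psi_m(t_j^\star).$$
If $|\alpha_j|\le A$, any $\Psi$ from Lemma 5 satisfies
$$\big|\alpha_j\Psi(u_j,t_j)-\alpha_j^\star\Psi(u_j^\star,t_j^\star)-\beta_j^{(m)}\big|\le C_A\,\epsilon\,(\mu_j+d_j).\tag{12}$$
Indeed, the left side is at most $\epsilon|\alpha_j-\alpha_j^\star|+B\epsilon\min\{2,d_j+|t_j-t_j^\star|\}$.

### B. Proof of Lemma 1(a)

We may assume that $\mathcal E$ is below a small constant, so $\mathcal M=[r]$. Let $K=k+2$ and $K-1\le m\le K+2$.

By (9), the matrix with columns $u_j^{\otimes m}$ is within $1/5$ of its true counterpart in Frobenius norm. Its least singular value is therefore at least $1/2$. For any $\beta\in\mathbb R^r$, there is thus a tensor $D$ with $D(u_j)=\beta_j$ and $\|D\|\le2\|\beta\|$. Lemma 3(b) and (9) give
$$\sum_j|D(u_j)-D(u_j^\star)|\le\|D\|\max_{\pm}\Big\|\sum_j\pm(u_j^{\otimes m}-u_j^{\star\otimes m})\Big\|\le C\|\beta\|\mathcal E.$$
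Since $|\Psi|\le2$, Lemma 5 yields
$$\Big|\sum_j\beta_j\big[\alpha_j\Psi(u_j,t_j)-\alpha_j^\star\Psi(u_j^\star,t_j^\star)\big]\Big|\le C_\epsilon\|\beta\|\mathcal E.\tag{13}$$
We apply this three times.

First, let $\beta$ be the $j$th coordinate vector, $e=u_j$, and $\epsilon=\lambda_K(B)/2$. Choose $m\in\{K,K+1\}$ with $|\psi_m(t_j^\star)|\ge2\epsilon$. If $|t_j|>T(m,\epsilon)$, then $\Psi(u_j,t_j)=0$, and (13) gives $\epsilon\le C\mathcal E$. This is false for small $\mathcal E$. So all $|t_j|\le T_0$ for a constant $T_0$.

Second, keep this $\beta$ and take $\epsilon=\lambda_K(T_0)/2$. Choose $m\in\{K,K+1\}$ with $|\psi_m(t_j)|\ge2\epsilon$. Then (13) gives $\epsilon|\alpha_j|\le2B+C\mathcal E$. So all $|\alpha_j|\le C$.

Third, take $\beta=\beta^{(m)}$ and any $\epsilon\in(0,1)$. By (9), (12), and (13),
$$\|\beta^{(m)}\|\le C_\epsilon\mathcal E+C\epsilon\|\mu\|.$$
Lemma 4(b) gives $\|\mu\|\le C\sum_{m=K-1}^{K+2}\|\beta^{(m)}\|$. Choosing $\epsilon$ small, we obtain $\|\mu\|\le C\mathcal E<1$.

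In particular $|\alpha_j-\alpha_j^\star|<1$, so $a_j=a_j^\star$. Since $\theta_j=|\alpha_j|(u_j,t_j)$, we have $\|\theta_j-\theta_j^\star\|\le C(\mu_j+d_j)$. Summing squares proves (a).

### C. Proof of Lemma 1(b)

Now $\mathcal E$ is arbitrary. Let $S_j=\operatorname{supp}w_j^\star$, $s_j=|S_j|$, $\zeta_j=\operatorname{sign}(w_j^\star)$, and $\ell_j=\|u_j^\star\|_1\in[1,\sqrt{s_j}]$. By (9) and Cauchy–Schwarz,
$$\sum_{j\in\mathcal B}\sqrt{s_j}+\sum_{j\in\mathcal M}\sqrt{s_j}\,d_j\le C\sqrt s\,\mathcal E.\tag{14}$$

Let $\mathcal G=\{j\in\mathcal M:|\alpha_j|\le2B\}$ and $\mathcal U=[r]\setminus(\mathcal M\cup\mathcal B)$. For $j\in\mathcal U$, set $\mu_j=1$ and $\beta_j^{(m)}=-\alpha_j^\star\psi_m(t_j^\star)$. Define
$$X=\sum_{j\in\mathcal G\cup\mathcal U}\ell_j\mu_j,\qquad V=\sum_{j\in\mathcal G}\|w_j-w_j^\star\|_1,\qquad F=\sum_{j\notin\mathcal G}\|w_j\|_1,\qquad L=\sum_{j\notin\mathcal G}\ell_j.$$

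*Step 1: reduction to $X$.* For $j\in\mathcal G$,
$$\|w_j-w_j^\star\|_1\le\|w_j\|_1-\|w_j^\star\|_1+2\|(w_j-w_j^\star)_{S_j}\|_1,$$
and the last norm is at most $2B(\ell_j\mu_j+\sqrt{s_j}\,d_j)$. Summing gives
$$V+F\le BL+4BX+CH.$$
For $j\in\mathcal M\setminus\mathcal G$, we have $|\alpha_j|>2B$, and so
$$B\ell_j\le B\|u_j\|_1+B\sqrt{s_j}\,d_j\le\tfrac12\|w_j\|_1+B\sqrt{s_j}\,d_j.$$
With (14), this gives $BL\le BX+F/2+CH$. Combining the two bounds,
$$V+F+L\le C(X+H).\tag{15}$$

*Step 2: a certificate.* Let $K\ge2k+3$ be large enough that
$$\eta:=\tfrac32(1-\kappa^2/2)^{K-2-2k}\le\tfrac12.$$
Constants written $C$ do not depend on $K$. For $K-1\le m\le K+2$, put $\nu_j=\operatorname{sign}\beta_j^{(m)}$ on $\mathcal G\cup\mathcal U$, and $\nu_j=0$ elsewhere. Define
$$D=\sum_j\nu_j\,\zeta_j\otimes u_j^{\star\otimes(m-1)},\qquad Z(u)=\sum_j\nu_j\langle u_j^\star,u\rangle^{m-1}\zeta_j.$$
Then $D(u)=\langle Z(u),u\rangle$. Lemma 3(a) gives $\|D\|^2\le3s/2$ and, on the unit ball,
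$$\|Z(u)\|_\infty\le\tfrac32,\qquad\|Z(u)-Z(u')\|_\infty\le\tfrac32m\|u-u'\|.$$

If a unit vector $u$ is not close to $j$, then $|\langle u,u_j^\star\rangle|\le1-\kappa^2/2$. By Lemma 3(a), all such $j$ together contribute at most $\eta$ to each coordinate of $Z(u)$. In particular,
$$|D(u_j^\star)-\nu_j\ell_j|\le\eta\ell_j\qquad(j\in[r]).\tag{16}$$
For $j\in\mathcal G$, write
$$D(u_j)-D(u_j^\star)=\langle Z(u_j)-Z(u_j^\star),u_j^\star\rangle+\langle Z(u_j),u_j-u_j^\star\rangle.$$
The coordinates of $Z(u_j)$ outside $S_j$ are at most $\eta$ in absolute value. Hence
$$|\alpha_j|\,|D(u_j)-D(u_j^\star)|\le C_K\sqrt{s_j}\,d_j+\eta\|w_j-w_j^\star\|_1.\tag{17}$$

*Step 3: testing $g$.* Lemma 5 with $\epsilon=\eta$ gives
$$\sum_l\alpha_lD(u_l)\Psi(u_l,t_l)-\sum_j\alpha_j^\star D(u_j^\star)\Psi(u_j^\star,t_j^\star)\le C_K\sqrt s\,\mathcal E.$$
We bound the terms on the left from below.

- A fitted neuron $l\notin\mathcal G$ is close to no index in $\mathcal G\cup\mathcal U$. Its term is at least $-2\eta\|w_l\|_1$.
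- By (16), a true neuron $j\notin\mathcal G\cup\mathcal U$ contributes at least $-C\eta\ell_j$.
- By (16), a true neuron $j\in\mathcal U$ contributes at least $\frac12\ell_j|\beta_j^{(m)}|-C\eta\ell_j$.
- By (12), (16), and (17), the two terms with index $j\in\mathcal G$ sum to at least
$$\tfrac12\ell_j|\beta_j^{(m)}|-C\eta\ell_j\mu_j-2\eta\|w_j-w_j^\star\|_1-C_K\sqrt{s_j}\,d_j.$$

Adding these bounds and using (14) and (15),
$$\sum_{j\in\mathcal G\cup\mathcal U}\ell_j|\beta_j^{(m)}|\le C_KH+C\eta X.$$
Sum over the four values of $m$. Apply Lemma 4(b), with $\alpha=0$ for $j\in\mathcal U$. This gives
$$e^{-C\sqrt K}X\le C_KH+C\eta X.$$
Since $\eta$ decays exponentially in $K$, some $K=K(B,k)$ makes the last term at most half the left side. Thus
$$X+V+F+L\le CH.\tag{18}$$
After our relabeling and flips, $\|W-W^\star\|_1\le V+F+BL$. This proves (b).

### D. Proof of Lemma 1(c)

Let $G=\{j\in\mathcal G:\mu_j<1\}$. Restore the original orientations of the fitted neurons, recording the flips by $\varsigma_j$. Put $\Delta_j=\theta_j-\varsigma_j\theta_j^\star$.

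For $j\in G$, we have $a_j=a_j^\star$, $|b_j-\varsigma_jb_j^\star|\le C\mu_j$, and $\|\Delta_j\|\le C(\mu_j+d_j)$. For $j\in\mathcal G\setminus G$, we have $\|w_j^\star\|_1\le B\ell_j\mu_j$. So (14) and (18) give
$$\sum_{j\in G}\big(\|\Delta_j\|_1+\|w_j^\star\|_1\|\Delta_j\|\big)+\sum_{j\notin G}\big(\|w_j\|_1+\|w_j^\star\|_1\big)\le CH.\tag{19}$$

We can write $g=g_0+v^\top x+b_0$, where $b_0\in\mathbb R$, $v=-\sum_{j\in G:\,\varsigma_j=-1}a_j^\star w_j^\star$, and
$$\begin{aligned}g_0={}&\sum_{j\in G}a_j^\star\big[\langle\theta_j,\tilde x\rangle_+-\langle\varsigma_j\theta_j^\star,\tilde x\rangle_+\big]\\&+\sum_{j\notin G}\Big(a_j\big[\langle\theta_j,\tilde x\rangle_+-(b_j)_+\big]-a_j^\star\big[\langle\theta_j^\star,\tilde x\rangle_+-(b_j^\star)_+\big]\Big).\end{aligned}$$
By homogeneity, the three brackets are atoms multiplied by $\|\Delta_j\|_1$, $\|w_j\|_1$, and $\|w_j^\star\|_1$, respectively. Hence $\|g_0\|_{\mathcal A}\le CH$.

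Next, for $j\in G$, the signs of $\langle\theta_j,\tilde x\rangle$ and $\langle\varsigma_j\theta_j^\star,\tilde x\rangle$ differ with probability at most $C\|\Delta_j\|$. To see this, assume $\|\Delta_j\|\le1/2$ and put $z=u_j^{\star\top}x+t_j^\star$. Write $\langle\Delta_j,\tilde x\rangle=\beta z+Y$, where $|\beta|\le1/2$, $Y$ is independent of $z$, and $\mathbb E|Y|\le C\|\Delta_j\|$. Different signs force $|z|\le|z|/2+|Y|$, and $z$ has a bounded density. By (19), it follows that $\mathbb E\|\nabla g_0\|_1\le CH$.

If $v\ne0$, put $\zeta=\operatorname{sign}(v)$ and $z=\zeta^\top x/\|\zeta\|$. The vector $v$ has at most $s$ nonzero entries. Gaussian integration by parts gives
$$\mathbb E\big[e^{-z^2/2}\langle\zeta,\nabla g\rangle\big]=\|\zeta\|\,\mathbb E\big[2ze^{-z^2/2}g\big]\le2\sqrt s\,\mathcal E.$$
The left side is at least $\|v\|_1/\sqrt2-\mathbb E\|\nabla g_0\|_1$. Thus $\|v\|_1\le CH$. Since $v^\top x=(v^\top x)_+-(-v^\top x)_+$, we get $\|v^\top x\|_{\mathcal A}\le CH$.

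Finally, each atom has $L^1$ norm at most $1$, so $|b_0|\le\mathcal E+CH\le CH$. The constant function $1$ is an atom. This proves (c). ∎

## Appendix C. Proof of Lemma 2 (upper bound)

Let $\varepsilon_i$ be independent uniform signs. We use the contraction principle [16, Theorem 4.12]. It states that if $\Phi:\mathbb R_+\to\mathbb R_+$ is convex and increasing, each $\phi_i$ is $1$-Lipschitz with $\phi_i(0)=0$, and $\mathcal T\subset\mathbb R^n$ is bounded, then
$$\mathbb E\,\Phi\Big(\tfrac12\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_i\phi_i(t_i)\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_it_i\Big|\Big).$$

Fix $q\in\mathbb R^n$ with $\|q\|^2\le n$, and put
$$Z=\sup_{g\in\mathcal A}\Big|\frac1n\sum_i\varepsilon_iq_ig(x_i)\Big|,\qquad M=\Big\|\frac1n\sum_i\varepsilon_iq_i\tilde x_i\Big\|_\infty.$$
We first prove that
$$\mathbb Ee^{\mu Z}\le(np)^Ce^{128\mu^2/n}\qquad(\mu>0).\tag{20}$$

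Parametrize the atoms by $\bar\theta_j=\theta_j^\star/\|\theta_j^\star\|_1$ in place of $\theta_j^\star$. Condition on the inputs, and put
$$R=\max_i\|\tilde x_i\|_\infty,\qquad\rho=\min_{i,j}|\langle\bar\theta_j,\tilde x_i\rangle|,\qquad N=\lceil R/\rho\rceil.$$
For $|h|\ge N$, an atom takes the value $\mathbf 1\{h\langle\bar\theta_j,\tilde x_i\rangle>0\}\langle\Delta,\tilde x_i\rangle$ at $x_i$. So we may restrict to $|h|\le N$.

Each such atom is a difference of two functions of the form
$$\langle l\bar\theta_j+\Delta',\tilde x\rangle_+-\langle l\bar\theta_j,\tilde x\rangle_+,\qquad l=\lfloor h\rfloor,\quad\|\Delta'\|_1\le2.$$
There are $N'=(r+1)(2N+1)$ pairs $(j,l)$. Apply contraction to each pair, with $t_i=q_i\langle\Delta',\tilde x_i\rangle$, and sum. This gives
$$\mathbb E_\varepsilon e^{\mu Z}\le N'\,\mathbb E_\varepsilon e^{8\mu M}.$$
By Hölder's inequality,
$$\mathbb Ee^{\mu Z}\le(\mathbb EN'^{1/3})^{3/4}\big(\mathbb E[e^{4\mu Z}/N']\big)^{1/4}\le(\mathbb EN'^{1/3})^{3/4}(\mathbb Ee^{32\mu M})^{1/4}.$$

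Each coordinate in $M$ is sub-Gaussian with variance proxy $1/n$. Hence $\mathbb Ee^{32\mu M}\le2(p+1)e^{512\mu^2/n}$.

For standard normal $z$, we have $\sup_t\mathbb E|z+t|^{-2/3}<\infty$. Since $\|\theta_j^\star\|_1\le2B\sqrt p$, this gives $\mathbb E\rho^{-2/3}\le Cnr\sqrt p$. Also $\mathbb ER^{2/3}\le1+np$ and $r\le p^k$. Cauchy–Schwarz now yields $\mathbb EN'^{1/3}\le(np)^C$, which proves (20).

For (b), condition on the $|\xi_i|$ and suppose that (2) holds. The signs of the errors are independent and uniform. Apply (20) with $q_i=|\xi_i|/\sigma$, followed by Chernoff's bound.

For (a), let $U$ be the supremum of the deviation over $\|g\|_{\mathcal A}\le1$, and take $q_i=1$. Symmetrization, followed by contraction for the absolute value, gives
$$\mathbb Ee^{\mu U}\le\mathbb E\exp\Big(2\mu\sup_{\|g\|_{\mathcal A}\le1}\Big|\frac1n\sum_i\varepsilon_i|g(x_i)|\Big|\Big)\le\mathbb Ee^{4\mu Z}.$$
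Chernoff's bound and (20) finish the proof. ∎

## Appendix D. Technical lemmas

**Lemma 3 (Tensor powers).**

*(a) For $m\ge k$, the Gram matrix of $(u_j^{\star\otimes m})_j$ has spectrum in $[1-2^{-m/k},1+2^{-m/k}]$. Consequently $r\le p^k$. For $\|u\|\le1$ and tensors $z_j$ of a common order,*
$$\sum_j\langle u,u_j^\star\rangle^{2m}\le1+2^{-m/k},\qquad\Big\|\sum_jz_j\otimes u_j^{\star\otimes m}\Big\|^2\le\frac32\sum_j\|z_j\|^2.$$

*(b) For $m>k$, put $\tau_j(z)=\sum_{i=1}^mu_j^{\star\otimes(i-1)}\otimes z\otimes u_j^{\star\otimes(m-i)}$. For any vectors $z_j$,*
$$\Big\|\sum_j\tau_j(z_j)\Big\|^2\le\frac32m^2\sum_j\|z_j\|^2.$$
*If $u,u'$ are unit vectors within distance $d$ of $u_j^\star$, then*
$$\|u^{\otimes m}-u'^{\otimes m}-\tau_j(u-u')\|\le m^2d\,\|u-u'\|.$$

*Proof.* By (4), the absolute off-diagonal row sums of the Gram matrix are at most $2^{-m/k}$. Gershgorin's theorem gives (a).

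For the first bound in (b), apply (a) to each of the $m$ positions of $z_j$. For the second, use
$$u^{\otimes m}-u'^{\otimes m}=\sum_iu^{\otimes(i-1)}\otimes(u-u')\otimes u'^{\otimes(m-i)}$$
and replace the factors $u$ and $u'$ by $u_j^\star$ one at a time. ∎

Let $\varphi$ be the standard normal density. For $m\ge2$ and $A\ge0$, put
$$\psi_m=\frac{\varphi^{(m-2)}}{\sqrt{(m-2)!}},\qquad\lambda_m(A)=\varphi(A)e^{-2(A+1)\sqrt m}.$$

**Lemma 4 (Hermite functions).**

*(a) We have $|\psi_m|\le1$. If $|t|\le A$, then $\max\{|\psi_m(t)|,|\psi_{m+1}(t)|\}\ge\lambda_m(A)$.*

*(b) Let $K\ge3$, $1\le|\alpha^\star|\le B$, and $|t^\star|\le B$. For all real $\alpha$ and $t$,*
$$\max_{K-1\le m\le K+2}|\alpha\psi_m(t)-\alpha^\star\psi_m(t^\star)|\ge e^{-C\sqrt K}\min\{1,|\alpha-\alpha^\star|+|t-t^\star|\}.$$

*Proof.* Fourier inversion gives $|\varphi^{(i)}|\le\mathbb E|z|^i\le\sqrt{i!}$ for standard normal $z$. Hence $|\psi_m|\le1$ and $|\psi_m'|\le\sqrt{m-1}$. For $m\ge3$, the Hermite recurrence reads
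$$\sqrt{m-1}\,\psi_{m+1}(t)+t\psi_m(t)+\sqrt{m-2}\,\psi_{m-1}(t)=0.\tag{21}$$
Let $M_m$ be the maximum in (a). Then $M_2\ge\varphi(A)$, and (21) gives $M_{m-1}\le(1+(A+1)/\sqrt{m-2})M_m$. Multiplying these bounds proves (a).

For (b), denote the left side by $\Omega$, and put $\lambda_0=\lambda_K(B)$. Choose $m\in\{K,K+1\}$ with $|\psi_m(t^\star)|\ge\lambda_0$. If $\Omega\ge\lambda_0/2$, we are done. Otherwise $|\alpha\psi_m(t)|\ge\lambda_0/2$.

Subtract $\alpha^\star$ times (21) at $t^\star$ from $\alpha$ times (21) at $t$. This gives
$$|t-t^\star|\le2(2\sqrt K+B)\,\Omega/\lambda_0.$$
If $\sqrt K|t-t^\star|\ge\lambda_0/2$, this implies $\Omega\ge e^{-C\sqrt K}$. Otherwise $|\psi_m(t)|\ge\lambda_0/2$, and so
$$|\alpha-\alpha^\star|\,\lambda_0/2\le\Omega+B\sqrt K|t-t^\star|.$$
The last two displays prove (b). ∎

**Lemma 5 (Bounded test functions).** *For $m\ge2$ and $0<\epsilon<1$, there is a number $T=T(m,\epsilon)$, independent of $p$, with the following property. For every tensor $D$ of order $m$ and every unit vector $e$, there is a function $\Psi:S^{p-1}\times\mathbb R\to\mathbb R$ such that:*

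*(a) $\Psi(u,t)-\psi_m(t)$ is bounded by $\epsilon$ in absolute value and is $\epsilon$-Lipschitz for the metric $\|u-u'\|+|t-t'|$;*

*(b) $\Psi(e,t)=0$ for $|t|>T$;*

*(c) if $g$ is a finite sum $\sum_l\alpha_l(u_l^\top x+t_l)_+$ with unit vectors $u_l$, plus an affine function, then*
$$\Big|\sum_l\alpha_lD(u_l)\Psi(u_l,t_l)\Big|\le T\|D\|\,\mathbb E|g(x)|.$$

*Proof.* In this proof, $C$ depends only on $m$. Symmetrizing $D$ preserves $D(u)$ and does not increase its norm. We may therefore assume that $D$ is symmetric and $\|D\|=1$.

*The cutoff.* Let $\varphi_p$ be the standard Gaussian density on $\mathbb R^p$. Let $\mathrm{He}_i=\varphi_p^{-1}(-\nabla)^i\varphi_p$ be the Hermite tensors. For $0\le i\le m$, let $P_i(x)$ be the tensor of order $i$ obtained by contracting $D$ with $\mathrm{He}_{m-i}(x)$. The usual Hermite identities give
$$\nabla P_i=(m-i)P_{i+1}\quad(i<m),\qquad P_m=D,\qquad\mathbb E\|P_i\|^2=(m-i)!.$$

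Put $Y=(P_0,\dots,P_m,e^\top x)$ and $Q=\|Y\|^2$. Then $Q\ge1$, $\mathbb EQ\le C$, and $\|\nabla^iY\|\le C\|Y\|$ for all $i$. Leibniz's rule and Cauchy–Schwarz give $\|\nabla^iQ\|\le CQ$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $R\ge1$, set $h=\chi(Q/R^2)$. By the chain rule,
$$\|\nabla^ih\|\le C\,\mathbf 1\{R^2\le Q\le2R^2\}\qquad(1\le i\le m).\tag{22}$$

*The test function.* Define
$$q=\varphi_p^{-1}\langle D,(-\nabla)^m(h\varphi_p)\rangle=\sum_{i=0}^m(-1)^i\binom mi\langle P_i,\nabla^ih\rangle.$$
On the support of $h$ we have $\|P_i\|\le\sqrt2R$. Thus $|q|\le CR$. Since $m\ge2$, integration by parts shows that $q$ is orthogonal to affine functions.

Write $\partial_u=u^\top\nabla$, and set
$$\Psi(u,t)=\frac1{\sqrt{(m-2)!}}\int(u^\top x+t)_+(-\partial_u)^m(h\varphi_p)\,dx.$$
Expand $\langle D,(-\nabla)^m\rangle$ in an orthonormal basis containing $u$. Any term with a derivative orthogonal to $u$ integrates to zero against $(u^\top x+t)_+$. Hence
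$$\mathbb E\big[q(x)(u^\top x+t)_+\big]=\sqrt{(m-2)!}\;D(u)\Psi(u,t).$$
Together with $|q|\le CR$, this proves (c) whenever $T\ge CR$.

Two integrations by parts express $\Psi(e,t)$ as a multiple of the integral of $\partial_e^{m-2}(h\varphi_p)$ over the hyperplane $e^\top x=-t$. The function $h$ vanishes near this hyperplane if $|t|>\sqrt2R$. This proves (b).

*The error.* Replacing $h$ by $1$ in the definition of $\Psi$ gives $\psi_m(t)$. With $G=(1-h)\varphi_p$, it therefore remains to bound
$$I(u,t)=\int(u^\top x+t)_+(-\partial_u)^mG\,dx.$$
By (22), for $i\le m$,
$$|\partial_u^iG|\le C(1+|u^\top x|)^m\,\mathbf 1\{Q\ge R^2\}\,\varphi_p.$$
Also $\mathbb P(Q\ge R^2)\le C/R^2$. For unit vectors $u,v$, Cauchy–Schwarz thus gives
$$\int(1+|v^\top x|)\,|\partial_u^iG|\,dx\le C/R.\tag{23}$$
One integration by parts yields $|I|\le C/R$. Differentiating in $t$ yields $|\partial_tI|\le C/R$.

The derivative in $u$ along a unit vector $v\perp u$ is
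$$\int\mathbf 1\{u^\top x+t>0\}(v^\top x)(-\partial_u)^mG\,dx-m\int(u^\top x+t)_+\,\partial_v(-\partial_u)^{m-1}G\,dx.$$
The second integral vanishes because $v\perp u$. The first is at most $C/R$ in absolute value by (23). Geodesic distance on the sphere is at most $\pi/2$ times Euclidean distance. Taking $R=C/\epsilon$ proves (a). ∎
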